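# The Contrastive Optimum Is a Bag of Words

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual encoders such as CLIP often cannot tell a caption from the same words paired differently. Existing theory shows that this blindness costs little, but does not explain why training would choose it. We prove that the contrastive objective itself chooses it. The encoders are arbitrary maps to the unit sphere, and the loss is the population InfoNCE loss at any batch size. The data come from any finite grammar with interchangeable words and some word-level caption noise. *Structure:* if the inverse temperature is at most a constant times the logarithm of the vocabulary size, then in every sufficiently large dimension every global minimizer is exactly a sum of word vectors. Its swap margins are identically zero. *Threshold:* for scenes of objects and attributes that are captioned equally reliably, binding appears when the inverse temperature reaches $\sqrt{H(\text{image})\,H(\text{caption})}$, up to an additive constant. *Price:* below the threshold the loss increases linearly with the mean swap margin. Swap negatives of small constant weight therefore leave the optimum unchanged, and the minimizers in dimension $N$ have mean margin $O(1/N)$.

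## 1 Introduction

A *dual encoder* sends an image and a caption to unit vectors and scores the pair by $\beta$ times their inner product. CLIP [12] trains the two maps with the symmetric InfoNCE loss [11] and caps the *inverse temperature* $\beta$ at $100$.

Models trained this way recognize the words of a caption much better than they recognize which words belong together. They often give similar scores to "a green cup and a white plate" and "a white cup and a green plate" [21]. This is the failure of *binding*.

Lo [9], building on Kang et al. [7], showed that embeddings which bind do exist, and that the objective pays very little for binding when swapped captions are rare among the negatives. In that account the optimum still binds, and a pairing-blind scorer trails it by a small amount. Which solution gets selected is left open, with architecture and training dynamics as the suspected causes.

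The optimum in that argument is taken over unbounded scores. We study the optimum over the scores that a dual encoder can produce at a given temperature, and find that no further cause is needed.

- **Every optimum adds word vectors** (§3). Take any finite grammar with word-level noise and at least $M$ words per class, and let $\beta\le\frac18\log M-C$. In high dimension, every global minimizer is a sum of one vector per word, depending only on the word and its syntactic role. This holds at every batch size.
- **A sharp threshold for binding** (§4). Suppose images contain $k$ object–attribute pairs, captions contain $j$, and the two word classes are treated alike. Below $\beta=2\sqrt{jk}\log M-C$, the unique minimizer is an explicit bag of words. Above $2\sqrt{jk}\log M+C$, under mild conditions, every minimizer passes every swap test.
- **Binding has a price** (§5). Below the threshold, the excess loss is at least proportional to the mean swap margin. This gives a range of swap-negative weights that have no effect, and a bound on binding in every dimension.

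The appendices contain all proofs.

## 2 Setup

**Grammars.** There are finitely many *word classes*, with disjoint finite vocabularies. Let $M$ be the size of the smallest vocabulary. There are also finitely many *image templates* and *caption templates*. A template is a finite set of *slots*, each with a class. An image $x$ or caption $y$ is a template whose slots are filled with distinct words of the right classes. We write $x_s$ for the word in slot $s$. We assume $M$ is more than twice the number of slots of any one class in any template.

**Data.** The *pattern* of a pair $(x,y)$ consists of its two templates and the matching $\{(s,t):x_s=y_t\}$. Fix a probability law $\omega$ on patterns. A training pair $(X,Y)$ is generated by drawing a pattern from $\omega$, and then a uniformly random pair with that pattern.

These are exactly the distributions that are invariant under renaming words within classes. They allow captions of varying length, omitted objects, relations, nesting and correlated mistakes. Classes can stand for frequency bands or semantic kinds as well as parts of speech.

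**Definition 2.1.** The law $\omega$ is *noisy* if:

1. every template has a slot that is matched with positive probability;
2. whenever an edge $(s,t)$ occurs with positive probability, so does the pattern whose only edge is $(s,t)$.

Any law satisfying the first condition becomes noisy if each caption word is independently replaced by a word absent from the image, with any fixed probability in $(0,1)$.

**Roles.** Let $\Gamma_\tau$ be the group of class-preserving permutations of the slots of template $\tau$ that leave $\omega$ unchanged. The *role* $r(s)$ of a slot is its orbit under this group. For example, if a caption lists object–attribute pairs in random order, all its attribute slots have the same role. A *swap* exchanges the words in two slots of the same role.

**Encoders and loss.** An encoder is an arbitrary pair of maps $f,g$ from images and captions to $\mathbb S^{N-1}$. Its score is $S(x,y)=\beta\langle f(x),g(y)\rangle$. For $B\ge2$ independent training pairs, the loss is

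$$
L(S)=-\mathbb E\,S(X_1,Y_1)+\tfrac12\mathbb E\log\frac1B\sum_{i=1}^Be^{S(X_1,Y_i)}+\tfrac12\mathbb E\log\frac1B\sum_{i=1}^Be^{S(X_i,Y_1)} .
$$

For $B=\infty$, the two batch averages are replaced by expectations over an independent caption and an independent image. A *minimizer* always means a global minimizer over encoders, at the given $\beta$, $B$ and $N$.

## 3 The optimum adds word vectors

Let $N_0$ be the number of templates plus the number of pairs (role, word of that role's class). It is linear in the total vocabulary size.

**Theorem 3.1 (Additivity; Appendix C).** *Fix the templates and a noisy law $\omega$. There is a constant $C$, depending only on these, with the following property. If*

$$0<\beta\le\tfrac18\log M-C,\qquad 2\le B\le\infty,\qquad N\ge N_0,$$

*then every minimizer has the form*

$$
f(x)=e_\tau+\sum_{s\in\tau}e_{r(s),\,x_s},\qquad g(y)=e_{\tau'}+\sum_{t\in\tau'}e_{r(t),\,y_t},
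$$

*where $\tau,\tau'$ are the templates of $x,y$ and the $e$'s are vectors in $\mathbb R^N$. In particular, no swap changes the embedding of any image or caption.*

The optimum is thus a role–filler code in the sense of Smolensky [14]. It can attach a word to a role, but it cannot attach a word to another word. Consider "a dog chasing a cat and a boy holding a kite", with the two clauses in random order. The optimum may distinguish subjects from objects. It cannot record which subject goes with which verb, however informative the training data are on that point.

The theorem holds at every $\beta$ in the stated range. It therefore also covers a learned inverse temperature whose cap lies in that range.

The mechanism is competition for the unit norm. A feature of two words raises the score of a training pair only when both words are shared. A feature of one word does so whenever that word is shared. Noise makes the second event strictly more likely. Single words also produce more accidental matches among the negatives, but in this range of $\beta$ that cost is too small to matter. Semidefinite duality then shows that the weaker features receive exactly zero weight.

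Some noise hypothesis is necessary. With exact captions and $B=\infty$, the high-dimensional optimum is a regular simplex on the scenes [10], which separates different pairings. By Theorem 3.1, any fixed rate of independent word noise reverses this conclusion once the vocabulary is large.

## 4 The binding threshold

We now take the object–attribute scenes of [9], allowing captions to be partial and noisy. There are two classes, $O$ and $A$, each with $M$ words. An image is a list of $k$ *atoms* (object, attribute), and a caption is a list of $j$ atoms, where $2\le j\le k$. The law $\omega$ is invariant under reordering the atoms on either side.

Let $T_O$ and $T_A$ count the shared objects and shared attributes, and put

$$
\eta=\min\{\omega(T_O=1,T_A=0),\ \omega(T_O=0,T_A=1)\},
$$

$$
\varepsilon=\frac{jk}{M-2k},\qquad R=\sqrt{jk\,(1-j/M)(1-k/M)} .
$$

Call $\omega$ *balanced* if it is unchanged when the two classes are exchanged.

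For $c\in\{O,A\}$, take the indicator vector in $\mathbb R^M$ of the class-$c$ words of $x$, subtract its mean, and normalize. Call the result $\varphi_c(x)$, and define $\varphi_c(y)$ in the same way. The *bag-of-words encoder* of weight $\alpha\in[0,1]$ uses

$$\big(\sqrt\alpha\,\varphi_O,\ \sqrt{1-\alpha}\,\varphi_A\big)$$

for both images and captions.

**Theorem 4.1 (Below the threshold; Appendix D).** *Suppose $\eta>0$ and*

$$
0<\beta\le R\log\frac{\eta}{8\varepsilon},\qquad\text{or}\qquad \omega\text{ is balanced and }\ 0<\beta\le2R\log\frac{\eta}{8\varepsilon}. \tag{1}
$$

*Then for every $2\le B\le\infty$ and $N\ge2M$, the minimizer is unique up to a common orthogonal transformation, and it is a bag-of-words encoder. If $\omega$ is balanced, then $\alpha=\frac12$.*

A caption is *correct* for an image if all its atoms occur in the image. By symmetry, all patterns of correct pairs have the same probability. So do all patterns obtained from them by one swap. Call $\omega$ *informative* if the first probability exceeds the second.

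**Theorem 4.2 (Above the threshold; Appendix E).** *Let $\omega$ be informative. Assume either that $B=\infty$, or that every pattern has positive probability and $B\ge2$ is arbitrary. There is a constant $C=C(j,k,\omega)$ such that the following holds. If*

$$\beta\ge2\sqrt{jk}\,\log M+C$$

*and $N$ is at least the total number of images and captions, then every minimizer scores every correct caption strictly above each of its swaps.*

Fix a balanced law to which both theorems apply, and let $M$ grow. Since $H(X)=2k\log M+o(1)$ and $H(Y)=2j\log M+o(1)$, the theorems locate the transition at

$$
\beta_c=2\sqrt{jk}\,\log M+O(1)=\sqrt{H(X)\,H(Y)}+O(1).
$$

Across a window of bounded width, the optimum goes from tying every swap test to passing every one. For laws of full support, the same window works for all batch sizes.

The constants improve under *independent noise*. In this model the caption picks $j$ of the $k$ atoms in random order. Each word is kept with probability $\rho\in(0,1)$, and is otherwise replaced by a word absent from the image.

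**Proposition 4.3 (Independent noise; Appendix D).** *Let $\Lambda=\rho(1-\rho)(M-2k)/(4k)$. The conclusion of Theorem 4.1 holds for every $B$ if $0<\beta<R\log\Lambda$, and for $B=\infty$ if $0<\beta<2R\log\Lambda$.*

In this model a swap of a correct caption never occurs as a positive, yet the optimum gives the two the same score. For a sense of scale, take $k=36$, $j=6$, $M=30{,}000$ and $\rho=\frac12$. The two bounds on $\beta$ are then about $58$ and $116$, comparable to CLIP's cap.

## 5 What does not repair the failure

We stay in the setting of §4. On each side, let $\mathcal W$ be the space of functions spanned by the coordinates of $\varphi_O$ and $\varphi_A$. Let $f_\perp,g_\perp$ be the components of $f,g$ orthogonal to $\mathcal W$, in $L^2$ of the uniform law. The share of the norm spent outside the bag of words is

$$\mathcal E=\tfrac12\big(\|f_\perp\|_2^2+\|g_\perp\|_2^2\big).$$

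Let $\sigma$ exchange the attributes of the first two atoms of a caption, and define the swap margin

$$\operatorname{mar}=\langle f(X),\,g(Y)-g(\sigma Y)\rangle .$$

Here $(X,Y)$ may be either a training pair or a uniformly random correct pair.

**Theorem 5.1 (The price of binding; Appendix D).** *Assume $\eta>0$ and (1). Let $L^*$ be the loss of the optimal bag of words, and put*

$$\Delta=\frac{\eta}{2\sqrt{jk}\,(1+M/B)} .$$

*Every encoder, in every dimension, satisfies*

$$
L-L^*\ge\beta\Delta\,\mathcal E,\qquad |\mathbb E\operatorname{mar}|\le2\mathcal E,\qquad \mathbb E\operatorname{mar}^2\le8\mathcal E .
$$

Each unit of mean margin therefore costs at least $\beta\Delta/2$ in loss. For $B\ge M$ we have $\Delta\ge\eta/(4\sqrt{jk})$, independently of the vocabulary size.

**Corollary 5.2 (Swap negatives; Appendix F).** *Under the same hypotheses, let $N\ge2M$ and add the term $\pi\,\mathbb E\log(1+e^{-\beta\operatorname{mar}})$ to the loss. If $0\le\pi<\Delta$, the minimizers do not change.*

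**Corollary 5.3 (Every dimension; Appendix F).** *Under the hypotheses of Theorem 5.1, for every $N\ge1$, every minimizer in dimension $N$ satisfies*

$$\mathcal E\le\frac{C(1+\beta)}{\Delta N},$$

*where $C$ is an absolute constant.*

For a fixed law and $B\ge M$, the mean margin at the optimum is thus $O(\log M/N)$. By comparison, a normalized sum of orthonormal atom codes has margin $2/\sqrt{jk}$. Below the threshold, adding dimensions drives the margin of the optimum to zero.

## 6 Related work

The closest results are the throttle theorems of Lo [9], which bound how much worse a pairing-blind scorer can be, and the theorem of Chen et al. [2] that swap-insensitive contrastive optima exist. Neither excludes an optimum that binds. Theorems 3.1 and 4.1 exclude all of them. Lo also observes that renaming symmetry cannot force blindness directly, because a swap is not a renaming. We apply that symmetry to the dual certificate instead.

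Over unbounded scores, the InfoNCE optimum is the pointwise mutual information [11, 5], a fact used in Theorem 4.2. Optima on the sphere were studied in [18, 10], and the spectral view of contrastive learning was developed in [6]. Betser et al. [1] bound alignment by maximal correlation. Robinson et al. [13] show that temperature affects which features are suppressed, and Xue et al. [20] derive suppression in linear models from limited dimension and simplicity bias. Uselis et al. [15] derive additive representations from requirements on generalization. Here additivity follows from the training loss.

The tools are classical. Bounded cosine scores form a ball in the factorization norm [8]. Our decomposition by order of interaction follows Efron and Stein [3] and its analogue for sampling without replacement [4]. The principle that independent noise makes one-coordinate functions the most correlated goes back to Witsenhausen [19]. The main new step is a version of this comparison that survives dependent noise, unknown softmax weights and unknown Lagrange multipliers.

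## 7 Discussion

**What the results support.** Binding can fail with unlimited data, arbitrary architectures, unlimited dimension and perfect optimization. Normalized embeddings, a capped inverse temperature and word-level noise are enough. Within the model, the threshold also indicates remedies: raise the cap, or lower $\sqrt{jk}$ by training on smaller regions and shorter phrases.

**Limitations.** The results concern global minimizers of the population loss, for data in which words of one class are interchangeable. We report no experiments, and trained encoders do retain some pairing information [16]. Exact additivity requires dimension of the order of the vocabulary. In smaller dimensions, Corollary 5.3 bounds the size of the margin but not its sign. The constant $\frac18$ is not optimized. We leave open the case of an uncapped inverse temperature in small dimension.

# Appendix

## A Convexity and the gradient

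Let $\mathcal C$ be the set of matrices $\langle f(x),g(y)\rangle$ formed from unit vectors of any dimension. These are the off-diagonal blocks of positive semidefinite matrices with unit diagonal. So $\mathcal C$ is compact and convex, and each of its elements is realized in dimension equal to the number of images plus the number of captions.

The loss is convex in $S$. **Two minimizers of $L$ on a convex set differ by a constant.** Indeed, equality in the convexity of log-sum-exp forces their difference to be constant on the candidates in each batch. Every caption can be a negative for every image, and conversely. The difference is therefore constant on every row and every column.

Write $P$ for the law of $(X,Y)$. Differentiation gives

$$
G:=-\nabla L(S)=G^+-G^-,\qquad G^+=a\,P,\quad G^-=b\,(P_X\otimes P_Y).
$$

Here $a(x,y)$ is the expected softmax mass of the negatives when $(x,y)$ is the positive pair. The weight $b(x,y)$ is $B-1$ times the expected softmax weight of $(x,y)$ when it is a given negative pair. Both are averaged over the two directions of the loss. For $B=\infty$, we have $a=1$, and $b$ is the average of $e^{S(x,y)}/\mathbb Ee^{S(x,Y)}$ and $e^{S(x,y)}/\mathbb Ee^{S(X,y)}$.

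The measures $G^+$ and $G^-$ have the same total mass $\bar a\le1$. If $|S|\le\beta$, then

$$
\tfrac12e^{-2\beta}\le a\le1,\qquad 0\le b\le e^{2\beta}. \tag{2}
$$

By convexity, every score $S'$ satisfies

$$
L(S')\ge L(S)+\langle G,S-S'\rangle . \tag{3}
$$

If $S$ depends only on the pattern, so do $a$ and $b$. The total mass of $G$ on a pattern $m$ is then

$$G(m)=a(m)\,\omega(m)-b(m)\,\omega_0(m),$$

where $\omega_0$ is the pattern law of an independent image and caption.

## B How a pattern transfers functions

Let $h$ be a function of $d$ distinct words of prescribed classes. Call $h$ *harmonic of degree $d$* if it sums to zero over any one argument when the others are fixed. The sum runs over the words of that class that differ from the other arguments.

For a tuple $Z$ of $d$ distinct slots of one template, with the prescribed classes, put $h_Z(x)=h(x_Z)$ on that template and $h_Z=0$ elsewhere.

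The functions $h_Z$ span all functions. To see this, note that the harmonic functions of $d$ words form the orthogonal complement of the functions that ignore some argument, and induct on $d$. Call the span of degrees $0$ and $1$ the *additive* functions.

**Lemma B.1.** *Let $m$ be a pattern between templates $\tau$ and $\tau'$, where $\tau$ has at most $k$ slots of each class and $M\ge 2k$. For a harmonic $h$, a tuple $Z'$ in $\tau'$ and an image $x$ with template $\tau$,*

$$
\mathbb E[h_{Z'}(Y)\mid X=x,\ m]=\sum_ZK_m(Z,Z')\,h_Z(x),
$$

*with coefficients independent of $x$. If all slots of $Z'$ are matched, then $K_m(\cdot,Z')$ is the indicator of the tuple $m(Z')$ matched to $Z'$. Otherwise $\sum_Z|K_m(Z,Z')|\le k/(M-k)$. The same statement holds with images and captions exchanged.*

*Proof.* The matched arguments of $h$ are words of $x$. The unmatched arguments are uniformly random distinct words outside $x$. This proves the fully matched case.

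Otherwise, fix all arguments except one unmatched argument. By harmonicity, its sum over the available words outside $x$ is minus its sum over the available words inside $x$. Apply this to each unmatched argument in turn. Up to sign, the sum defining the expectation becomes a sum in which every argument is a word of $x$. Each term is then some $h_Z(x)$.

Suppose class $c$ has $n_c$ unmatched arguments, and write $(\cdot)_n$ for falling factorials. There are at most $\prod_c(k)_{n_c}$ terms, and the normalizing denominator is at least $\prod_c(M-k)_{n_c}$. Since $k\le M-k$ and $\sum_cn_c\ge1$, the ratio is at most $k/(M-k)$. ∎

## C Proof of the additivity theorem

In this appendix, implied constants depend only on the templates and $\omega$. Let $\eta_0$ be the smallest positive probability of a one-edge pattern, and put

$$\zeta=\tfrac12\eta_0e^{-2\beta},\qquad \delta=e^{2\beta}/M .$$

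Then $\delta/\zeta^3=8e^{8\beta}/(\eta_0^3M)$. By choosing $C$ large, we make this ratio smaller than any required constant. We first allow encoders of arbitrary dimension.

**Step 1: a symmetric dual certificate.** Take a minimizer of $L$ on $\beta\mathcal C$, and average it over all renamings and all the groups $\Gamma_\tau$. By convexity, the result $S^*$ is an invariant minimizer. Let $G=-\nabla L(S^*)$.

First-order optimality says that $S^*$ maximizes $\langle G,\cdot\rangle$ on $\beta\mathcal C$. By (3), every other minimizer of $L$ does too.

Maximizing $\langle G,\cdot\rangle$ on $\mathcal C$ is a semidefinite program with one unit-diagonal constraint for each image and caption. It and its dual are strictly feasible, so strong duality holds and the dual optimum is attained. After averaging over renamings, the dual multipliers depend only on the template. We obtain numbers $\mu_\tau\ge0$ with

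$$\sum_\tau\mu_\tau=2\max_{\mathcal C}\langle G,\cdot\rangle\le4,$$

where the sum is over the templates of both sides, such that

$$
Q(u,v):=\|u\|_\mu^2+\|v\|_\mu^2-2\,u^{\top}Gv\ge0 \tag{4}
$$

for all real functions $u$ on images and $v$ on captions. Here $\|u\|_\mu^2=\sum_\tau\mu_\tau\mathbb E_\tau u^2$, and $\mathbb E_\tau$ is the uniform average on template $\tau$.

For an optimal encoder, the unit norms give $\sum_iQ(f_i,g_i)=0$, where $i$ runs over coordinates. Hence

$$Q(f_i,g_i)=0\quad\text{for every }i. \tag{5}$$

**Step 2: testing single words.** Define a nonnegative matrix indexed by image slots and caption slots:

$$A(s,t)=\sum_{m\ni(s,t)}a(m)\,\omega(m)\le1 .$$

Choose a function $\chi$ on words that has mean $0$ and mean square $1$ on each class. For coefficient vectors $p,q$, let $u(x)=\sum_sp_s\chi(x_s)$ and $v(y)=\sum_tq_t\chi(y_t)$, summing over the slots present.

Given a pattern, $\mathbb E[\chi(X_s)\chi(Y_t)]$ equals $1$ if $(s,t)$ is an edge. Otherwise its absolute value is at most $1/(M-1)$. The latter bound also holds for two distinct slots of one template. Nonempty patterns have $\omega_0$-probability $O(1/M)$, so by (2) their $G^-$-mass is $O(\delta)$.

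By homogeneity, (4) gives $u^\top Gv\le\|u\|_\mu\|v\|_\mu$. Let $D$ denote the diagonal matrix, on either side, that gives each slot the multiplier of its template. We conclude that

$$
p^{\top}Aq\le\big(1+O(1/M)\big)\,|D^{1/2}p|\,|D^{1/2}q|+O(\delta)\,|p|\,|q| . \tag{6}
$$

By noisiness and (2), every template meets an edge $(s,t)$ with $A(s,t)\ge\zeta$. Taking $p,q$ to be the corresponding basis vectors gives $\sqrt{\mu_\tau\mu_{\tau'}}\ge\zeta/2$. All multipliers are at most $4$, so all are at least $\zeta^2/16$. Now (6) shows that $\widehat A=D^{-1/2}AD^{-1/2}$ satisfies

$$
\|\widehat A\|\le1+O(\delta/\zeta^2)\le1+\zeta/10 . \tag{7}
$$

**Step 3: tuples of words are strictly worse.** Fix $d\ge2$ and a list of $d$ classes. For tuples of slots with these classes, define

$$
A_d(Z,Z')=\sum_{m:\ m(Z')=Z}a(m)\,\omega(m).
$$

Normalize by the template multipliers, as before, to obtain $\widehat A_d$. We claim that

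$$
\|\widehat A_d\|\le(1-\zeta)\,\|\widehat A\| . \tag{8}
$$

Given a vector $p$ indexed by tuples, let $\bar p_s=(\sum_{Z:Z_1=s}p_Z^2)^{1/2}$. Then $|\bar p|=|p|$. Define $\bar q$ from $q$ in the same way.

For a fixed pattern $m$, the map $Z'\mapsto m(Z')$ is injective on fully matched tuples. Grouping these tuples by their first slot and applying Cauchy–Schwarz gives

$$
\sum_{Z'\text{ fully matched}}p_{m(Z')}\,q_{Z'}\le\mathbf 1\{m\text{ has at least two edges}\}\sum_{(s,t)\in m}\bar p_s\,\bar q_t .
$$

Multiply by $a(m)\omega(m)/\sqrt{\mu_\tau\mu_{\tau'}}$ and sum over $m$. Whenever $A(s,t)>0$, the omitted one-edge pattern contributes at least $\zeta\ge\zeta A(s,t)$ to that entry. Therefore $p^\top\widehat A_d\,q\le(1-\zeta)\,\bar p^\top\widehat A\,\bar q$, which proves (8).

**Step 4: higher degrees contract.** Define an operator $\mathbf G$ by $\langle u,\mathbf Gv\rangle_\mu=u^\top Gv$, and let $\mathbf G^*$ be its adjoint. For an image $x$ with template $\tau$,

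$$
(\mathbf Gv)(x)=\mu_\tau^{-1}\sum_{m\text{ with image template }\tau}G(m)\,\mathbb E[v(Y)\mid X=x,\ m].
$$

By Lemma B.1, both operators send additive functions to additive functions.

Now let $h$ be harmonic of degree $d\ge2$. Lemma B.1 gives

$$\sum_mG(m)K_m=A_d+O(\delta).$$

The error has two sources. Fully matched tuples receive $G^-$-mass $O(\delta)$, and the remaining tuples have coefficients $O(1/M)$.

Thus $\mathbf G$ acts on linear combinations of the functions $h_{Z'}/\sqrt{\mu_{\tau'}}$ through the coefficient matrix $\widehat A_d+O(\delta/\zeta^2)$. Likewise, $\mathbf G^*$ acts through $\widehat A_d^{\top}+O(\delta/\zeta^2)$. The functions need not be linearly independent for this. The matrices have bounded size, so by (7) and (8) their norms are at most

$$(1-\zeta)(1+\zeta/10)+\zeta/10<1 .$$

It follows that $(\mathbf G^*\mathbf G)^nh_{Z'}\to0$ as $n\to\infty$.

**Step 5: conclusion.** By (4) and (5), each coordinate pair of an optimal encoder minimizes $Q$. Hence $f_i=\mathbf Gg_i$ and $g_i=\mathbf G^*f_i$.

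Write $g_i$ as an additive function plus harmonic terms of degree at least $2$, and apply $(\mathbf G^*\mathbf G)^n$. The function $g_i$ is fixed, the first part stays additive, and the rest tends to zero. So $g_i$ is additive, and therefore so is $f_i$.

The matrix $G$ is invariant when $\Gamma_\tau$ acts on one side alone. The same two equations then show that $f$ and $g$ are invariant under these groups. Averaging their additive expressions over each $\Gamma_\tau$ makes the word vectors depend on a slot only through its role.

The resulting vectors span at most $N_0$ dimensions. So the minimum over all dimensions is attained in every dimension $N\ge N_0$, and the argument applies to every minimizer there. ∎

## D The bag-of-words phase

We prove Theorems 4.1 and 5.1 together. Function norms now use the uniform laws. We regard $G$ as the operator defined by $\langle u,Gv\rangle=\sum_{x,y}G(x,y)u(x)v(y)$.

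**Step 1: the candidate.** We have $\langle\varphi_c(x),\varphi_c(y)\rangle=(T_c-jk/M)/R$. The bag-of-words score is therefore

$$
S_\alpha=\theta_OT_O+\theta_AT_A+\text{const},\qquad \theta_O=\alpha\beta/R,\quad\theta_A=(1-\alpha)\beta/R .
$$

Choose $\alpha$ to minimize $L(S_\alpha)$. In the balanced case, convexity and symmetry let us take $\alpha=\frac12$. In both cases, (1) gives

$$1\le z_c:=e^{\theta_c}\le\frac{\eta}{8\varepsilon}.$$

Let $G=-\nabla L(S_\alpha)$, and define

$$
t_c^\pm=\sum_mG^\pm(m)\,T_c(m),\qquad \lambda_c=\frac{t_c^+-t_c^-}{R},\qquad\lambda=\max_c\lambda_c .
$$

Then $\langle G,S_{\alpha'}\rangle=\beta\big(\alpha'\lambda_O+(1-\alpha')\lambda_A\big)$. First-order optimality of $\alpha$ yields

$$\langle G,S_\alpha\rangle=\beta\lambda . \tag{9}$$

**Step 2: the negatives contribute little.** Give a pair the weight $z_O^{T_O}z_A^{T_A}\ge1$. Let $W$ be the weight of a training pair and $W'$ that of an independent pair. Let $U_n$ be a sum of $n$ independent copies of $W'$, and take all these variables independent.

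The law of a pattern does not depend on the image or caption used as anchor. So, as functions of the weight $w$,

$$
a(w)=\mathbb E\frac{U_{B-1}}{w+U_{B-1}},\qquad b(w)=(B-1)\,\mathbb E\frac{w}{W+w+U_{B-2}} .
$$

For $B=\infty$ these become $a=1$ and $b(w)=w/\mathbb EW'$. Put $a_c=a(z_c)$. Since $U_{B-1}\ge B-1\ge B/2$ and $z_c\le M/2$, we have $a_c\ge1/(1+M/B)$.

Under $\omega_0$, the counts $T_O$ and $T_A$ are independent and hypergeometric, and

$$
\frac{(n+1)\,\omega_0(T_c=n+1)}{\omega_0(T_c=n)}=\frac{(j-n)(k-n)}{M-k-j+n+1}\le\varepsilon .
$$

Hence

$$t_c^-\le\varepsilon\,\mathbb E\,b(z_cW'). \tag{10}$$

Because $W,W'\ge1$, we have $W+z_cW'\ge z_c+W'$. Exchangeability of the negatives then gives

$$
\mathbb E\,b(z_cW')\le z_c(B-1)\,\mathbb E\frac{W'}{z_c+W'+U_{B-2}}=z_ca_c .
$$

Also $\bar a\le a(1)\le z_ca_c$. Both estimates are immediate for $B=\infty$. Therefore

$$
t_c^-\le\frac{\eta a_c}{8},\qquad \varepsilon\bar a\le\frac{\eta a_c}{8}. \tag{11}
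$$

One-edge patterns contribute at least $\eta a_c$ to $t_c^+$. In particular $\lambda_c>0$.

**Step 3: the action of $G$ on words.** The operator $G$ kills constants, since its total mass is zero. It is also invariant under reordering the atoms on either side. By Lemma B.1, $G$ and $G^*$ therefore send additive functions into $\mathcal W$. In particular, they respect the splitting $\mathcal W\oplus\mathcal W^\perp$.

Let $\Pi$ be the projection onto the mean-zero vectors of $\mathbb R^M$. Renaming symmetry and a computation of traces give

$$
\mathbb E\,\varphi_c\varphi_c^\top=\frac{\Pi}{M-1},\qquad \sum_{x,y}G(x,y)\,\varphi_c(x)\varphi_c(y)^\top=\frac{\lambda_c\Pi}{M-1}. \tag{12}
$$

The corresponding matrices for two different classes vanish.

**Step 4: the action of $G$ on everything else.** Put

$$
\kappa_c=\frac{t_c^+-\eta a_c+t_c^-+2\varepsilon\bar a}{\sqrt{jk}},\qquad\kappa=\max_c\kappa_c .
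$$

We claim that $G$ has norm at most $\kappa$ on $\mathcal W^\perp$.

Let $h$ be harmonic of degree at least $2$, with first argument in class $c$. If a caption tuple $Z'$ is fully matched, then its first slot is matched and the pattern has at least two edges. By symmetry among the $j$ slots of class $c$, this event has $(G^++G^-)$-mass at most $(t_c^+-\eta a_c+t_c^-)/j$. Lemma B.1 and the bound $k/(M-k)\le\varepsilon/j$ now give

$$
\sum_Z\Big|\sum_mG(m)K_m(Z,Z')\Big|\le\frac{\sqrt{jk}\,\kappa_c}{j}.
$$

In the reverse direction, $j/(M-j)\le\varepsilon/k$, and the same argument gives $\sqrt{jk}\,\kappa_c/k$. So $G^*G$ multiplies the $\ell_1$ norm of the coefficients by at most $\kappa_c^2$. Consequently $\|(G^*G)^nh_{Z'}\|_2=O(\kappa^{2n})$ as $n\to\infty$.

Let $v\in\mathcal W^\perp$ be an eigenvector of $G^*G$ with eigenvalue $\gamma$. Split $v$ into an additive part and harmonic terms of degree at least $2$. For $n\ge1$, the operator $(G^*G)^n$ sends the additive part into $\mathcal W$. Hence

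$$\gamma^n\|v\|_2^2=\langle v,(G^*G)^nv\rangle=O(\kappa^{2n}).$$

Thus $\gamma\le\kappa^2$, proving the claim.

Since $R\le\sqrt{jk}$, (11) gives

$$
\lambda_c-\kappa_c\ge\frac{\eta a_c-2t_c^--2\varepsilon\bar a}{\sqrt{jk}}\ge\frac{\eta a_c}{2\sqrt{jk}}\ge\Delta .
$$

It follows that $\lambda-\kappa\ge\Delta$.

**Step 5: optimality and uniqueness.** For an arbitrary encoder, write

$$f=\sum_cF_c\varphi_c+f_\perp,\qquad g=\sum_cF'_c\varphi_c+g_\perp,$$

where $F_c,F_c'$ are linear maps from the range of $\Pi$ to $\mathbb R^N$. Use the inner product $\langle F,F'\rangle=\operatorname{tr}(F^\top F')/(M-1)$. The unit norms give $\frac12\sum_c(|F_c|^2+|F'_c|^2)=1-\mathcal E$. By (12) and Step 4,

$$
\beta^{-1}\langle G,S\rangle\le\sum_c\lambda_c\langle F_c,F'_c\rangle+\kappa\mathcal E\le\lambda(1-\mathcal E)+\kappa\mathcal E . \tag{13}
$$

Together with (3) and (9), this proves

$$L(S)-L(S_\alpha)\ge\beta(\lambda-\kappa)\,\mathcal E\ge\beta\Delta\,\mathcal E .$$

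So $S_\alpha$ is optimal over all dimensions, and it is attainable when $N\ge2M$.

Any other minimizer has $\mathcal E=0$ and equality in (13). As $0<\lambda_c\le\lambda$, equality forces $F_c=F'_c$. Its score differs from $S_\alpha$ by a constant, by Appendix A. That constant is zero, because both scores have mean zero on independent pairs.

On either side, the vectors $(\varphi_O,\varphi_A)$ span the direct sum of two copies of the range of $\Pi$. Hence $F=(F_O\ F_A)$ satisfies $F^\top F=\alpha I\oplus(1-\alpha)I$. This determines $F$ up to an orthogonal transformation and proves Theorem 4.1.

**Step 6: margins.** The swap $\sigma$ preserves the uniform law and fixes every function in $\mathcal W$. So $g-g\circ\sigma=g_\perp-g_\perp\circ\sigma$ is orthogonal to $\mathcal W$, and its norm is at most $2\|g_\perp\|_2$. This gives $\mathbb E\operatorname{mar}^2\le4\|g_\perp\|_2^2\le8\mathcal E$.

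By Lemma B.1 and reordering symmetry, the coordinates of $\mathbb E[(f-f_\perp)(X)\mid Y]$ lie in $\mathcal W$. Only $f_\perp$ therefore contributes to the mean margin, and

$$|\mathbb E\operatorname{mar}|\le2\|f_\perp\|_2\|g_\perp\|_2\le2\mathcal E .$$

This completes the proof of Theorem 5.1. ∎

**Proof of Proposition 4.3.** The law is balanced, so take $\alpha=\frac12$ and $z=e^{\beta/(2R)}$. Step 5 needs only $\lambda_c>0$ and $\lambda>\kappa$, and we re-derive these.

The function $a$ is nonincreasing. Condition on the choice of atoms and on whether each word but one is kept. Under $G^+$, the remaining word is then kept with probability at most $\rho$. So, on either side, the $G^+$-mass on which two given slots are matched is at most $\rho$ times the mass on which the first is matched. Step 4 therefore holds with

$$\sqrt{jk}\,\kappa_c=\rho\,t_c^++t_c^-+2\varepsilon\bar a .$$

From $b(zw)\le zb(w)$ and (10), we get $t_c^-\le\varepsilon z\bar a$. From $a(zw)\ge a(w)/z$, we get $t_c^+\ge j\rho\bar a/z$. Hence

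$$
(1-\rho)\,t_c^+-2t_c^--2\varepsilon\bar a\ \ge\ \bar a\Big(\frac{j\rho(1-\rho)}{z}-4\varepsilon z\Big).
$$

The right side is positive when $z^2<\Lambda$, and then $\lambda_c>\kappa_c\ge0$. For $B=\infty$ we have $\bar a=1$ and $t_c^+=j\rho$, so $z<\Lambda$ suffices. ∎

## E The binding phase

Let $\gamma_2(S)$ be the least value of $\max_x|u_x|\cdot\max_y|v_y|$ over factorizations $S(x,y)=\langle u_x,v_y\rangle$. Direct sums show that $\gamma_2$ is subadditive. Tensor products show that it is submultiplicative under entrywise products. If $\gamma_2(S)\le\beta$, then $S\in\beta\mathcal C$: rescale the vectors, and pad the two sides in orthogonal directions.

Each matrix $\mathbf 1\{x_s=y_t\}$ has $\gamma_2\le1$. The indicator of a pattern is a product of $2jk$ such matrices or their complements, so its norm is at most $2^{2jk}$. The overlap $T=T_O+T_A$ is an inner product of indicator vectors, so $\gamma_2(T)\le2\sqrt{jk}$.

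For every pattern $m$,

$$
\omega_0(m)=\prod_{c\in\{O,A\}}\frac{(M-k)_{j-T_c}}{(M)_j}=\Theta_{j,k}(M^{-T}).
$$

For any fixed law $\omega'$ of full support, the score $\log(\omega'/\omega_0)$ is therefore $T\log M$ plus a bounded function of the pattern. Hence

$$
\gamma_2\big(\log(\omega'/\omega_0)\big)\le2\sqrt{jk}\log M+C(j,k,\omega'). \tag{14}
$$

Note also that a correct pattern and its swap have the same $\omega_0$-probability.

**Full support, any $B$.** The pointwise mutual information $\log(\omega/\omega_0)$ minimizes $L$ over all scores [11, 5]. For finite $B$, this is because its softmax is the posterior law of the position of the positive in a shuffled batch. For $B=\infty$, it is Gibbs' inequality.

By (14), this score is feasible. By Appendix A, every minimizer equals it up to a constant. Since $\omega$ is informative, every correct caption beats its swaps.

**Any support, $B=\infty$.** If $S$ depends only on the pattern, let $\omega_S$ be the law proportional to $\omega_0e^S$. Then

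$$
L(S)=\mathrm{KL}(\omega\,\|\,\omega_S)-\mathrm{KL}(\omega\,\|\,\omega_0).
$$

Every minimizer depends only on the pattern, since it differs by a constant from its average over renamings.

Fix $\xi\in(0,1)$, and let $\omega'$ be the mixture of $\omega$ and the uniform law with weights $1-\xi$ and $\xi$. By (14), the score $\log(\omega'/\omega_0)$ is feasible once $C$ is large enough in terms of $j,k,\xi$. Every minimizer then satisfies

$$\mathrm{KL}(\omega\,\|\,\omega_S)\le\mathrm{KL}(\omega\,\|\,\omega')\le-\log(1-\xi).$$

Choose $\xi$ small in terms of $\omega$. By Pinsker's inequality, $\omega_S$ gives each correct pattern more mass than each of its swaps. Their $\omega_0$-masses agree, so $S$ orders them in the same way. This proves Theorem 4.2. ∎

## F Swap negatives and small dimension

**Proof of Corollary 5.2.** Convexity gives $\log(1+e^{-u})\ge\log2-u/2$. By Theorem 5.1, the new loss is at least

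$$L^*+\pi\log2+\beta(\Delta-\pi)\,\mathcal E .$$

The optimal bag of words attains $L^*+\pi\log2$, so every minimizer has $\mathcal E=0$. On such encoders the added term is constant. The minimizers are therefore those of $L$. ∎

**Proof of Corollary 5.3.** Apply one standard Gaussian matrix with $N$ rows to all vectors of the optimal bag-of-words encoder, and normalize the results.

Consider a pair with original cosine $r$. Its new cosine is $m_{12}/\sqrt{m_{11}m_{22}}$. Here $m_{11},m_{22},m_{12}$ are averages of $N$ independent products of Gaussians, with means $1,1,r$. Let $D$ be the largest deviation of these three averages from their means, and let $\xi$ be the change in cosine.

We have $\mathbb ED^2=O(1/N)$. Bernstein's inequality [17, §2.8] gives $\Pr(D>u)\le6e^{-cNu^2}$ for $0<u\le1$.

By Taylor expansion, $|\xi|=O(D)$, and $\xi$ differs from a mean-zero linear form in the deviations by $O(D^2)$. Both bounds remain true for $D\ge\frac12$, because $|\xi|\le2$. So $|\mathbb E\xi|=O(1/N)$, and $\xi$ is subgaussian with variance proxy $O(1/N)$. It follows [17, §2.5] that

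$$\mathbb Ee^{\beta\xi}\le\exp\big(O((\beta+\beta^2)/N)\big),$$

with absolute constants.

Apply Jensen's inequality, over the Gaussian matrix, to the two logarithms in $L$. The projected encoder has expected loss at most $L^*+O((\beta+\beta^2)/N)$. Every minimizer in dimension $N$ does at least as well. Theorem 5.1 now gives the stated bound on $\mathcal E$. ∎
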